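# The Exact-Recovery Threshold of Multiplier Stabilization in Sampled Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A quadratic penalty on the recourse constraints of a two-stage stochastic linear program returns exactly the minimal-norm multiplier once the penalty parameter falls below a threshold. We determine the asymptotic distribution of this threshold when $S$ scenarios are sampled independently. We assume complete recourse and deterministic costs and matrices. The right-hand side is an affine image of a vector with a positive, continuous and sufficiently decaying density, and multipliers need not be unique. For almost every first-stage cost for which the problem is solvable, $S$ times the threshold is asymptotically exponential with an explicit random rate. The distribution can oscillate with $S$ for arithmetic reasons, but it converges in the Cesàro sense. We bound the mean rate of this limit, with a sharp square-root dependence on the first-stage dimension. For nondegenerate Gaussian right-hand sides, we also compute the asymptotic probability that the stabilized prices stall at a non-optimal value.

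**Keywords** Minimal-norm multiplier · Exact regularization · Two-stage stochastic programming · Sample average approximation · Local limit theorem

**Mathematics Subject Classification** 90C15 · 90C31 · 90C05 · 60F05

## 1 Introduction and Motivation

The multipliers of a two-stage stochastic linear program are used as prices, one for each scenario. When they are not unique, a selection rule is needed. Lage, Sagastizábal and Solodov [1] select the multiplier of smallest norm. They replace the recourse constraints by a quadratic penalty with parameter $\beta$, and give conditions under which the resulting estimates converge as $\beta\to0$. The value of $\beta$ is chosen experimentally.

For a linear program the limit is actually reached: there is a threshold below which the estimate is the minimal-norm multiplier, and above which it is not optimal at all [2,3]. If the program is built from $S$ sampled scenarios, this threshold is a random variable $\beta_S$. This raises the following question:

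*How small must $\beta$ be, in terms of the sample size, for the stabilized prices to be exactly the minimal-norm multiplier?*

We answer it under assumptions (A1)–(A2) below, which require complete recourse and a right-hand side driven by a suitable density, and which allow deterministic rows. For almost every first-stage cost for which the problem is solvable, we prove that

$$
\mathbb P(S\beta_S\ge t)=\mathbb E\,e^{-t\Lambda(\zeta_S)}+o(1),\qquad t>0 .
$$

Here $\Lambda$ is an explicit positive polyhedral function. The bounded random vector $\zeta_S$ solves $d$ linear equations, selected with probability proportional to a weighted squared determinant, and $d$ is at most the number of first-stage variables. In particular, the threshold has exact order $1/S$.

The formula has three less expected consequences.

- The distribution of $S\beta_S$ need not converge, although its Cesàro means do.
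- For symmetric simple recourse with a fully random right-hand side, the coupling through the first stage raises the mean rate of the Cesàro limit by a factor of at most $1+\sqrt{(d+1)/12}$, however ill-conditioned the technology matrix is. The order $\sqrt d$ is attained.
- Decreasing $\beta$ until the prices stop moving is an unreliable stopping rule. In some Gaussian examples, almost all stalls at a given $\beta$ of order $1/S$ occur at non-optimal prices.

The closest work concerns general linear programs. González-Sanz and Nutz [4] give a deterministic formula for the threshold. Friedlander, Kubal, Plan and Scott [5] bound its distribution for a standard Gaussian objective, and Friedlander [6] computes exact Gaussian probabilities over 0/1 polytopes. In these random models the optimizer is almost surely unique. To our knowledge, no limit law was available for two-stage programs, with or without uniqueness.

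We borrow two ideas from statistics. Summing over optimal bases and applying a local limit theorem goes back to Koenker and Bassett [7] in quantile regression, where Knight [8] obtained the limit distribution of the basis, a counterpart of our determinantal weights. The square-root bound uses the volume-sampling inequality of Dereziński and Warmuth [9].

Section 2 develops a deterministic criterion for exact recovery. Section 3 derives the asymptotic distribution and bounds its rate. Section 4 treats stalling and gives three examples.

## 2 A Polyhedral Perspective

We write $\Pi_E$ for the Euclidean projection onto a closed convex set $E$. The data $c\in\mathbb R^n$, $q$, $T$ and $W$ are deterministic, and

$$
D:=\{\pi\in\mathbb R^m:W^\top\pi\le q\},\qquad \mathbb Q(v):=\max_{\pi\in D}\langle\pi,v\rangle .
$$

The following assumptions are in force throughout.

**(A1)** $D$ is nonempty and bounded.

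**(A2)** The right-hand side is $h=h_0+B\xi$, where $\xi\in\mathbb R^k$ has a continuous density satisfying $0<\rho(\xi)\le C(1+\|\xi\|)^{-k-2}$. The map $B^\top$ is not constant on $D$.

The last requirement only excludes uncertainty that has no effect on prices. With $v(\xi,x):=h_0+B\xi-Tx$, the true problem and its approximation by independent scenarios $\xi^1,\dots,\xi^S$ are

$$
\min_{x\ge0}\ \langle c,x\rangle+\mathbb E\,\mathbb Q(v(\xi,x)), \tag{1}
$$

$$
\min_{x\ge0}\ \langle c,x\rangle+\frac1S\sum_{s=1}^S\mathbb Q(v(\xi^s,x)). \tag{2}
$$

Let $\mathbf h=(h^1,\dots,h^S)$. The dual of (2) maximizes $\langle\mathbf h,\boldsymbol\pi\rangle/S$ over the polytope

$$
\mathcal D_S:=\{\boldsymbol\pi\in D^S:\ \bar c(\boldsymbol\pi)\ge0\},\qquad \bar c(\boldsymbol\pi):=c-\frac1S\sum_sT^\top\pi^s .
$$

Denote its minimal-norm solution by $\hat{\boldsymbol\pi}$. The stabilized prices of [1, Section 4] are $\boldsymbol\pi^\beta=\Pi_{\mathcal D_S}(\mathbf h/\beta)$. A point $\boldsymbol\pi\in\mathcal D_S$ equals $\boldsymbol\pi^\beta$ if and only if some $x'\ge0$ satisfies

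$$
\langle x',\bar c(\boldsymbol\pi)\rangle=0,\qquad \pi^s=\Pi_D\big(v(\xi^s,x')/\beta\big)\quad\text{for all }s. \tag{3}
$$

The equality $\boldsymbol\pi^\beta=\hat{\boldsymbol\pi}$ says that $\mathbf h-\beta\hat{\boldsymbol\pi}$ is normal to $\mathcal D_S$ at $\hat{\boldsymbol\pi}$. This condition is closed and convex in $\beta$, and holds at $0$. Hence there is a threshold $\beta_S$, positive by [2] and possibly infinite, such that

$$
\boldsymbol\pi^\beta=\hat{\boldsymbol\pi}\iff\beta\le\beta_S .
$$

For $\beta>\beta_S$ the vector $\boldsymbol\pi^\beta$ is not dual optimal, since an optimal $\boldsymbol\pi^\beta$ necessarily has minimal norm.

We next describe how second-stage solutions depend on $(\xi,x)$. For a face $F$ of $D$, let $C_F(x)$ be the set of $\xi$ for which $F$ is the face exposed by $v(\xi,x)$. If nonempty, it is a relatively open polyhedron of codimension $\dim B^\top F$.

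A *stratum* is a relatively open convex set $M\subset\mathbb R^n_+$ on which both

$$
\mathcal F:=\{F:C_F(x)\ne\emptyset\}\quad\text{and}\quad A:=\{j:x_j=0\}
$$

are constant. Each set $\{x:C_F(x)\ne\emptyset\}$ is described by finitely many linear equations and strict inequalities, so finitely many strata partition $\mathbb R^n_+$.

Fix a stratum $M$. Let $U$ be its parallel subspace, $d:=\dim U$, and $b(\pi):=\Pi_UT^\top\pi$. We call $F\in\mathcal F$ a *cell* if $\dim B^\top F=0$, and a *wall* if $\dim B^\top F=1$. Sums over $F$ run over cells, and sums over $G$ run over walls.

If $\pi,\pi'$ belong to a face $F\in\mathcal F$ and $B^\top\pi=B^\top\pi'$, then

$$
\langle\pi-\pi',v(\xi,x)\rangle=0\quad\text{for all }\xi\text{ and all }x\in\operatorname{aff}M. \tag{4}
$$

Indeed, the left-hand side does not depend on $\xi$, and for $x\in M$ it vanishes on $C_F(x)$. In particular, $b$ takes a single value $b_F$ on each cell.

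For a wall $G$, the set $B^\top G$ is a segment. Let $\theta_G:G\to[0,1]$ be the affine function giving the position on this segment, and put $G^-:=\theta_G^{-1}(0)$ and $G^+:=\theta_G^{-1}(1)$. These are the cells exposed on the two sides of $C_G(x)$. Choose $p^\pm\in G^\pm$ and define

$$
\eta_G:=B^\top(p^+-p^-),\qquad g_G:=b_{G^+}-b_{G^-},\qquad e_G(\xi,x):=\langle p^+-p^-,v(\xi,x)\rangle .
$$

By (4), for $\pi\in G$ and $x\in\operatorname{aff}M$,

$$
\langle\pi-p^-,v(\xi,x)\rangle=\theta_G(\pi)\,e_G(\xi,x),\qquad b(\pi)=b_{G^-}+\theta_G(\pi)\,g_G. \tag{5}
$$

There is at least one wall, by (A2). Any two cells are linked by a chain of walls, because the remaining sets $C_F(x)$ have codimension at least two. Set

$$
P_F(x):=\int_{C_F(x)}\rho,\qquad \omega_G(x):=\frac1{\|\eta_G\|}\int_{C_G(x)}\rho,\qquad \bar b(x):=\sum_FP_F(x)\,b_F,
$$

where the second integral uses surface measure. The functions $P_F$ and $\omega_G$ are positive and, by dominated convergence, continuous on $M$. Moving $x$ by $u\in U$ lowers $e_G$ by $\langle g_G,u\rangle$. To first order, this transfers probability $\omega_G(x)\langle g_G,u\rangle$ from $G^+$ to $G^-$. The derivative of $\bar b$ along $M$ is therefore

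$$
\bar b'(x)=-\sum_G\omega_G(x)\,g_Gg_G^\top. \tag{6}
$$

Stabilization replaces the jump of the price across a wall by a gradual transition. To describe it, for $r\in\mathbb R$ and $z\in\mathbb R^n$ let $\psi_G(r,z)$ be the value of $\theta_G$ at the solution of

$$
\max_{\pi\in G}\ r\,\theta_G(\pi)-\langle\pi,Tz\rangle-\tfrac12\|\pi\|^2. \tag{7}
$$

We call $\vartheta\in(0,1)$ *ordinary* for $G$ if it is not the value of $\theta_G$ at a vertex.

**Lemma 2.1 (Crossing a wall)** *For ordinary $\vartheta$, the equation $\psi_G(r,z)=\vartheta$ has exactly one solution $r=R_G(\vartheta,z)$. On the ordinary values, $R_G(\cdot,z)$ is bounded, increasing and continuous. Moreover, $R_G$ is Lipschitz in $z$ uniformly in $\vartheta$, and*

$$
R_G(\vartheta,z-u)=R_G(\vartheta,z)-\langle g_G,u\rangle\quad\text{for }u\in U.
$$

*Proof* The function $\psi_G$ is continuous and nondecreasing in $r$, with limits $0$ and $1$ at $-\infty$ and $+\infty$. So a solution exists. For every solution, the maximizer in (7) is the projection $\pi(z)$ of $-Tz$ onto $\theta_G^{-1}(\vartheta)$, which does not depend on $r$.

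As $\vartheta$ is ordinary, the smallest face containing $\pi(z)$ has vertices $p,p'$ with $\theta_G(p)\ne\theta_G(p')$. Stationarity along $p-p'$ gives

$$
r=\frac{\langle Tz+\pi(z),\,p-p'\rangle}{\theta_G(p)-\theta_G(p')}. \tag{8}
$$

This proves uniqueness and boundedness, and monotonicity and continuity follow. As a function of $z$, $R_G$ is a continuous selection from the finitely many functions (8). Their Lipschitz constants are bounded independently of $\vartheta$, so the same holds for $R_G$. The last identity follows from (5). □

Let $I_G(z)$ be the closed interval from $\inf R_G(\cdot,z)$ to $\sup R_G(\cdot,z)$. It has positive length. Moreover, $\psi_G(r,z)=0$ exactly when $r\le\min I_G(z)$, and $\psi_G(r,z)=1$ exactly when $r\ge\max I_G(z)$.

For a compact convex set $E$, put $f_E(z):=\max_{\pi\in E}\{-\langle\pi,Tz\rangle-\frac12\|\pi\|^2\}$. Let $\Gamma$ be the closure of the additive group generated by the $g_G$. The class $\gamma$ of $\Pi_Uc-b_F$ in $U/\Gamma$ does not depend on the cell $F$.

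We call $c$ *regular* if (1) has a solution $\bar x$ in a stratum for which the following hold.

**(R1)** The vectors $g_G$ span $U$.

**(R2)** The function $\Psi(y):=\langle c,y\rangle+\sum_FP_F(\bar x)f_F(y)$ has exactly one minimizer $\bar z$ on $Y:=\{y\in U^\perp:y_A\ge0\}$.

**(R3)** The multiples of $\gamma$ are dense in the torus $U/\Gamma$.

Condition (R3) is automatic when $\Gamma=U$. The subspace $U$ plays the role of the $\mathcal U$-space of [10]. The vector $\bar z$ governs the minimal-norm selection, which assigns the price $\Pi_F(-T\bar z)$ to the cell $F$.

**Proposition 2.1 (Almost every cost is regular)** *Lebesgue-almost every $c$ for which (1) has a solution is regular.*

*Proof* Fix one stratum $M$ of a finite partition, and consider the costs with a solution $\bar x\in M$. Optimality provides $\pi_F\in F$ such that $c-\sum_FP_F(\bar x)T^\top\pi_F$ is nonnegative and supported on $A$. Consequently

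$$
\Pi_Uc=\bar b(\bar x),\qquad \inf_Y\Psi\ge-\tfrac12\sum_FP_F(\bar x)\|\pi_F\|^2. \tag{9}
$$

If (R1) fails, all $b_F$, and hence $\Pi_Uc$, lie in a fixed proper affine subspace of $U$. Such costs form a null set.

If (R1) holds, $\bar b$ is injective by (6), so $\Pi_Uc$ determines $\bar x$. Fix $\Pi_Uc$, and let $\Psi_0:U^\perp\to\mathbb R\cup\{+\infty\}$ equal $\sum_FP_F(\bar x)f_F$ on $Y$ and $+\infty$ elsewhere. By (9), $-\Pi_{U^\perp}c$ belongs to the domain of the conjugate $\Psi_0^*$. A convex function is differentiable at almost every point of its domain [11, Theorem 25.5], and differentiability of $\Psi_0^*$ at this point gives (R2). By Fubini's theorem, (R2) holds almost everywhere. Finally, almost every element of a torus has dense multiples, by Kronecker's theorem. □

From now on $c$ is regular. We abbreviate $\omega_G:=\omega_G(\bar x)$, $R_G(\vartheta):=R_G(\vartheta,\bar z)$ and $I_G:=I_G(\bar z)$.

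A *basis* is a set $J$ of $d$ walls whose vectors $g_G$ are linearly independent. If $\vartheta\in(0,1)^J$ has ordinary components, we define $u_J(\vartheta)\in U$ by

$$
\langle g_G,u_J(\vartheta)\rangle=R_G(\vartheta_G),\qquad G\in J. \tag{10}
$$

For $d=0$ the only basis is empty, $u_J=0$, and empty determinants equal one.

We say that the sample has a *pattern* $(J,\vartheta)$ at $x\in M$ if:

- exactly one scenario lies in $C_G(x)$ for each $G$ in the basis $J$;
- all other scenarios lie in cells, with $S\hat P_F$ of them in $C_F(x)$;
- the vector $\vartheta$ defined by the following equation has ordinary components:

$$
\sum_{G\in J}\vartheta_Gg_G=S\,\Pi_Uc-\sum_{G\in J}b_{G^-}-S\sum_F\hat P_Fb_F. \tag{11}
$$

We write $F_s$ for the face, cell or wall, exposed by $v(\xi^s,x)$.

**Proposition 2.2 (Criterion for exact recovery)** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that the sample has a pattern $(J,\vartheta)$ at $x$, and that $1/S$, $\beta$, $\|x-\bar x\|$ and all $|\hat P_F-P_F(\bar x)|$ are at most $\delta$. Then:*

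*(i) $x$ is the only solution of (2).*

*(ii) There is a nonempty set $Z$, determined by the faces $F_s$ and contained in the ball of radius $\varepsilon$ around $\bar z-u_J(\vartheta)$, such that $\beta\le\beta_S$ if and only if some $z\in Z$ satisfies*

$$
\Pi_D\big(v(\xi^s,x)/\beta-Tz\big)\in F_s\quad\text{for all }s. \tag{12}
$$

*Proof* Let $Z$ be the set of minimizers of $\Psi_S(z):=\langle c,z\rangle+\frac1S\sum_sf_{F_s}(z)$ subject to $z_A\ge0$. Write $z=y-u$ with $y\in Y$ and $u\in U$. By (5) and (11),

$$
\Psi_S(z)=\langle c,y\rangle+\sum_F\hat P_Ff_F(y)+\frac1S\sum_{G\in J}\max_{\pi\in G}\Big\{(\theta_G(\pi)-\vartheta_G)\langle g_G,u\rangle-\langle\pi,Ty\rangle-\tfrac12\|\pi\|^2\Big\}.
$$

The numbers $\langle g_G,u\rangle$, $G\in J$, are free coordinates on $U$. By Lemma 2.1, the minimum over $u$ is attained exactly when $\langle g_G,u\rangle=R_G(\vartheta_G,y)$, and the corresponding maximum then equals $f_{\theta_G^{-1}(\vartheta_G)}(y)$.

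The resulting convex function of $y$ tends to $\Psi$ as $\delta\to0$, uniformly on bounded sets and over all patterns. By (R2), for small $\delta$ it has minimizers on $Y$, and they are all close to $\bar z$. The uniform Lipschitz property in Lemma 2.1 then places $Z$ in the stated ball.

Since $Z$ is nonempty and bounded, the recession function of $\Psi_S$ is positive at every $z\ne0$ with $z_A\ge0$. This function is

$$
\langle c,z\rangle+\frac1S\sum_s\max_{\pi\in F_s}\langle\pi,-Tz\rangle,
$$

the directional derivative at $x$ of the objective in (2). This proves (i).

The dual solutions are therefore the $\boldsymbol\pi\in\prod_sF_s$ for which $\bar c(\boldsymbol\pi)$ is nonnegative and supported on $A$. A vector $z$ belongs to $Z$ exactly when the prices $\pi^s=\Pi_{F_s}(-Tz)$ form such a solution, with $z_A\ge0$ and $\langle z,\bar c(\boldsymbol\pi)\rangle=0$. These are the optimality conditions of the minimal-norm problem, so in that case $\boldsymbol\pi=\hat{\boldsymbol\pi}$.

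Observe that $\langle\cdot,v(\xi^s,x)\rangle$ is constant on $F_s$. Hence a projection in (12) that lies in $F_s$ equals $\Pi_{F_s}(-Tz)$. If $z\in Z$ satisfies (12), then $x':=x+\beta z$ is nonnegative for small $\delta$ and verifies (3) for $\hat{\boldsymbol\pi}$. Conversely, if $x'$ verifies (3) for $\hat{\boldsymbol\pi}$, then $z:=(x'-x)/\beta$ satisfies (12) and the conditions for membership in $Z$. □

## 3 A Probabilistic Perspective

We first define the objects in the asymptotic formula. With $|I_G|$ denoting length, put

$$
\lambda:=\sum_G\omega_G|I_G|>0,\qquad \Lambda(u):=\lambda+\sum_G\omega_G\operatorname{dist}\big(\langle g_G,u\rangle,I_G\big). \tag{13}
$$

Let $H:=\sum_G\omega_Gg_Gg_G^\top$, a positive definite operator on $U$. Write $\det g_J$ for the determinant of $(g_G)_{G\in J}$ in orthonormal coordinates of $U$. By the Cauchy–Binet formula, the numbers

$$
\alpha_J:=\frac{(\det g_J)^2\prod_{G\in J}\omega_G}{\det H} \tag{14}
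$$

form a probability distribution on the bases.

The right-hand side of (11) always belongs to the coset $S\gamma$. Let $\mu_S$ be the $\Gamma$-invariant measure on this coset, normalized to have unit average density in $U$. Thus $\mu_S$ is Lebesgue measure if $\Gamma=U$, and a multiple of counting measure if $\Gamma$ is a lattice. By invariance, the half-open parallelotope spanned by a basis has measure $|\det g_J|$. Hence

$$
\nu_{J,S}(O):=\frac{\mu_S\{\sum_{G\in J}\vartheta_Gg_G:\ \vartheta\in O\}}{|\det g_J|}
$$

is a probability measure on $[0,1)^J$.

*For all large $S$, this measure is carried by vectors with ordinary components.* Indeed, suppose that $\mu_S$ charges a hyperplane $\vartheta g_G+E$, where $E$ is spanned by the other vectors of the basis. Then $E$ contains the identity component of $\Gamma$. Being spanned by elements of $\Gamma$, it projects onto a proper subtorus of $U/\Gamma$, and $S\gamma$ lies in a fixed translate of that subtorus. By (R3), this happens for at most one $S$. Only finitely many hyperplanes are relevant.

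Draw $J$ according to (14), and then $\Theta$ according to $\nu_{J,S}$. Define

$$
\zeta_S:=u_J(\Theta).
$$

Define $\zeta$ in the same way, with $\Theta$ uniform on $(0,1)^J$.

Two estimates are needed. Let $\Xi(x,z,\beta)$ be the set of *mispriced* scenarios, namely those $\xi$ that lie in $C_F(x)$ for a cell $F$, but have $\Pi_D(v(\xi,x)/\beta-Tz)\notin F$.

A *collar* of a wall $G$ is a set $K_G=K'+[-\tau,\tau]\eta_G$, where $K'\subset C_G(\bar x)$ is compact. We take $\tau>0$ so small that, on $K_G$, all vertices outside $G$ are strictly suboptimal for $v(\xi,\bar x)$. The weight $\omega_G^K:=\|\eta_G\|^{-1}\int_{K'}\rho$ can be made arbitrarily close to $\omega_G$.

**Lemma 3.1 (Probability of mispricing)** *Let $x\to\bar x$ in $M$, $\beta\to0$ and $\varepsilon\to0$. Uniformly for bounded $u\in U$, there are Borel sets $\Xi^-$ and $\Xi^+$, both of probability $\beta(\Lambda(u)+o(1))$, such that*

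$$
\Xi^-\subset\Xi(x,z,\beta)\subset\Xi^+\quad\text{whenever }\|z-(\bar z-u)\|\le\varepsilon .
$$

*Proof* The price $\pi=\Pi_D(v/\beta-Tz)$ lies in the face exposed by $v-\beta(Tz+\pi)$. For a suitable constant $\kappa$, all vertices $p$ of that face satisfy $\langle p,v\rangle\ge\mathbb Q(v)-\kappa\beta$. Call the vertices satisfying this inequality *competitive*.

If all competitive vertices lie in one cell, then by (4) this cell is the exposed face, and $\xi$ is not mispriced.

If they all lie in a wall $G$, then (5) shows that $\pi$ solves (7) with $r=e_G(\xi,x)/\beta$. The exposed face is $G^+$ for $r>0$ and $G^-$ for $r<0$. Thus $\xi$ is mispriced exactly when

$$
0<r<\max I_G(z)\quad\text{or}\quad\min I_G(z)<r<0. \tag{15}
$$

By Lemma 2.1, the endpoints of $I_G(z)$ are within $O(\varepsilon)$ of those of $I_G-\langle g_G,u\rangle$. The union and the intersection of the sets (15) over the admissible $z$ therefore both have length

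$$
|I_G|+\operatorname{dist}(\langle g_G,u\rangle,I_G)+O(\varepsilon).
$$

On a collar $K_G$, all competitive vertices eventually lie in $G$. The corresponding layers (15) for different walls are eventually disjoint, because they approach disjoint compact sets. Integrating in the coordinate $e_G$, and then enlarging the collars, gives the inner estimate.

For the outer estimate, consider a set of vertices and the linear system in $\xi$ stating that all of them are optimal. If this system is infeasible at $\bar x$, it remains so under small changes of its right-hand side. Those vertices then cannot be competitive together. Otherwise the system is feasible for every $x\in M$.

Hoffman's bound [12] says that the distance to the solution set of a feasible linear system is at most a constant, depending only on its matrix, times the violation. It follows that every $\xi$ is within $O(\beta)$ of some $C_F(x)$, where $F\in\mathcal F$ contains all vertices competitive at $\xi$. The sets of codimension at least two contribute probability $O(\beta^2)$, by (A2). Every other mispriced scenario satisfies (15) and lies within $O(\beta)$ of $C_G(x)$ for some wall $G$. Integration in $e_G$ and dominated convergence give the outer estimate. □

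The second estimate is a local limit theorem, proved by the Fourier method of Stone [13]. Let $\varphi$ be the centered Gaussian density on $U$ with the covariance of a vector that takes the values $b_F$ with probabilities $P_F(\bar x)$. This covariance is positive definite by (R1).

**Lemma 3.2 (Local limit)** *Let $x=\bar x+a/\sqrt S$ with $a\in U$. Let $V$ be the right-hand side of (11), computed from the cells of $S-d$ independent scenarios. Then*

$$
S^{d/2}\,\mathbb P(V\in O)=\varphi(Ha)\,\mu_S(O)+o(1),
$$

*uniformly over bounded $a$ and over convex Borel subsets $O$ of a fixed ball.*

*Proof* The case $d=0$ is trivial. Otherwise it suffices to consider convergent sequences $a_S\to a$. Subtract from $V$ a bounded representative of the coset $S\gamma$, obtaining a vector $V'\in\Gamma$. By (6) and (9), $\mathbb EV'/\sqrt S\to Ha$.

The characteristic function $\chi_S$ of $V'$ is periodic under the discrete group

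$$
\Gamma^*:=\{w\in U:e^{i\langle w,g\rangle}=1\text{ for all }g\in\Gamma\}.
$$

The differences of the $b_F$ generate a dense subgroup of $\Gamma$, and the probabilities $P_F(x)$ stay away from zero. Hence $\chi_S$ is exponentially small on compact sets disjoint from $\Gamma^*$. Near the origin, Taylor expansion gives $|\chi_S(w)|\le e^{-\kappa S\|w\|^2}$ for some $\kappa>0$. It also shows that $\chi_S(w/\sqrt S)$ converges to the characteristic function of the density $\varphi(\cdot-Ha)$.

Let $\phi$ have a smooth, compactly supported Fourier transform. Fourier inversion, followed by Poisson summation, yields

$$
S^{d/2}\,\mathbb E\phi(V')\to\varphi(Ha)\sum_{w\in\Gamma^*}\hat\phi(w)=\varphi(Ha)\int\phi\,d\mu_0 .
$$

Choose such a function $\phi_0\ge0$ that is positive on a given ball, and apply this limit to $\phi_0e^{i\langle w,\cdot\rangle}$ for every $w$. By Lévy's continuity theorem, $S^{d/2}$ times the law of $V'$ converges vaguely to $\varphi(Ha)\mu_0$.

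Only finitely many components of $\Gamma$ meet a ball, and on each of them the limit is a multiple of Lebesgue measure. Weak convergence to an absolutely continuous measure is uniform over convex sets [14], which completes the proof. □

We can now answer the question raised in the introduction.

**Theorem 3.1 (Distribution of the threshold)** *Assume (A1)–(A2), and let $c$ be regular. For every $t>0$:*

*(i) $\mathbb P(S\beta_S\ge t)=\mathbb E\,e^{-t\Lambda(\zeta_S)}+o(1)$ as $S\to\infty$.*

*(ii) $\displaystyle\frac1N\sum_{S=1}^N\mathbb P(S\beta_S\ge t)\to\mathbb E\,e^{-t\Lambda(\zeta)}$ as $N\to\infty$. If $\Gamma=U$, the convergence holds without averaging.*

*In particular, both $S\beta_S$ and its reciprocal are asymptotically bounded in probability.*

*Proof* Put $\beta=t/S$, and fix collars $K_G$ and a radius $L$. For a basis $J$ and an injection $\sigma:J\to\{1,\dots,S\}$, let $x\in\operatorname{aff}M$ be the unique solution of

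$$
\langle g_G,x-\bar x\rangle=e_G(\xi^{\sigma(G)},\bar x),\qquad G\in J. \tag{16}
$$

Equivalently, $e_G(\xi^{\sigma(G)},x)=0$ for $G\in J$. Let $\mathcal A(J,\sigma)$ be the event that:

- $\|x-\bar x\|\le L/\sqrt S$, and $\xi^{\sigma(G)}\in K_G$ for $G\in J$;
- the other scenarios lie in cells at $x$, with $|\hat P_F-P_F(\bar x)|\le S^{-1/3}$ for all $F$;
- the vector $\vartheta$ given by (11) has ordinary components.

For large $S$, on this event the sample has the pattern $(J,\vartheta)$ at $x$. By Proposition 2.2, $x$ is the unique solution of (2). This solution and the sample determine $(J,\sigma)$, so the events $\mathcal A(J,\sigma)$ are disjoint.

We first compute the conditional probability of recovery. Condition on the $d$ selected scenarios and on the cells of the others, within $\mathcal A(J,\sigma)$. This fixes $x$, $\vartheta$ and $Z$. For large $S$ the selected scenarios satisfy (12) for every $z\in Z$, because they lie in collars. The others are independent, each distributed according to $\rho$ conditioned on its cell. They avoid a set $\Xi$ of probability $O(1/S)$ with probability

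$$
\prod_F\left(1-\frac{\mathbb P(\xi\in\Xi\cap C_F(x))}{P_F(x)}\right)^{S\hat P_F}=e^{-S\,\mathbb P(\xi\in\Xi)}+o(1).
$$

Apply this to the sets $\Xi^\pm$ of Lemma 3.1, with $u=u_J(\vartheta)$. By Proposition 2.2, avoiding $\Xi^+$ is sufficient for recovery, and avoiding $\Xi^-$ is necessary. The conditional probability of $\beta\le\beta_S$ is therefore, uniformly,

$$
e^{-t\Lambda(u_J(\vartheta))}+o(1). \tag{17}
$$

We next compute the distribution of the pattern. Restricted to the collar, the right-hand side of (16) has a density that is continuous at zero, with value $\omega_G^K$. On the ball $\|a\|\le L$, the correspondingly restricted density of $a=\sqrt S(x-\bar x)$ is thus

$$
S^{-d/2}\Big(|\det g_J|\prod_{G\in J}\omega_G^K+o(1)\Big).
$$

The other scenarios are independent of $a$, so Lemma 3.2 applies. By Hoeffding's inequality, the condition on $\hat P_F$ fails with probability $o(S^{-d/2})$. There are $(1+o(1))S^d$ injections $\sigma$.

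The ordinary vectors form finitely many open boxes. Let $\phi$ be uniformly continuous on each of them. Approximating $\phi$ uniformly by step functions on smaller boxes, we obtain

$$
\sum_\sigma\mathbb E\big[\phi(\vartheta);\mathcal A(J,\sigma)\big]=\tilde\alpha_J\int\phi\,d\nu_{J,S}+o(1), \tag{18}
$$

where

$$
\tilde\alpha_J:=(\det g_J)^2\prod_{G\in J}\omega_G^K\int_{\|a\|\le L}\varphi(Ha)\,da .
$$

Since $\int_U\varphi(Ha)\,da=1/\det H$, we have $\tilde\alpha_J\to\alpha_J$ as the collars and $L$ grow. Taking $\phi=1$ shows that the events $\mathcal A(J,\sigma)$ together have limiting probability as close to one as we wish. By Lemma 2.1, we may also take $\phi=e^{-t\Lambda(u_J(\cdot))}$. Combining (17) and (18) then proves (i).

If $\Gamma=U$, then $\zeta_S$ has the law of $\zeta$. In general, (R3) and Weyl's theorem show that the sequence $S\gamma$ is equidistributed in $U/\Gamma$. Hence $N^{-1}\sum_{S\le N}\mu_S$ converges vaguely to Lebesgue measure. Our last $\phi$ is Riemann integrable, so (ii) follows.

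Finally, the vectors $\zeta_S$ are uniformly bounded. Thus $\Lambda(\zeta_S)$ lies between $\lambda>0$ and a fixed constant, which gives the last assertion. □

The two terms in (13) have different origins. The term $\lambda$ counts scenarios in the layers where the penalty smooths a price jump. The other counts scenarios lying between a wall and its layer, which receive the price of the wrong side. The position of the layers depends on the displacement of the first-stage solution, and this can be large for an ill-conditioned basis. Such bases, however, have small weight in (14).

**Theorem 3.2 (Size of the rate)** *Under the assumptions of Theorem 3.1,*

$$
\lambda\le\mathbb E\Lambda(\zeta)\le\lambda^+:=\lambda+\Big((d+1)\sum_G\omega_G\ \sum_G\omega_G\int_0^1R_G(\vartheta)^2\,d\vartheta\Big)^{1/2}.
$$

*Hence the limit in Theorem 3.1(ii) lies between $e^{-\lambda^+t}$ and $e^{-\lambda t}$. It equals $e^{-\lambda t}$ if and only if there are exactly $d$ distinct sets, other than $U$, among the slabs $\{u\in U:\langle g_G,u\rangle\in I_G\}$.*

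*Proof* We use the volume-sampling inequality of [9], whose proof is short in this setting. Let $\nu$ be the sum over $G$ of $\omega_G$ times the law of $(g_G,R_G(\vartheta))$ for uniform $\vartheta$. Then $\zeta$ solves $\langle g_i,\zeta\rangle=r_i$ for $d$ pairs $(g_i,r_i)$ with joint law

$$
\frac{\det(g_1,\dots,g_d)^2}{d!\,\det H}\,\nu^{\otimes d}.
$$

For a further pair $(g_0,r_0)$, the product $\det(g_1,\dots,g_d)(r_0-\langle g_0,\zeta\rangle)$ is, up to sign, the determinant of all $d+1$ vectors $(g_i,r_i)$. Let $\tilde H$ be the second-moment matrix of $\nu$. The integral form of the Cauchy–Binet formula, followed by a Schur complement, gives

$$
\mathbb E\int(r-\langle g,\zeta\rangle)^2\,d\nu\le(d+1)\frac{\det\tilde H}{\det H}\le(d+1)\int r^2\,d\nu .
$$

As $\Lambda(\zeta)-\lambda\le\int|r-\langle g,\zeta\rangle|\,d\nu$, the Cauchy–Schwarz inequality yields the bound $\lambda^+$. The bounds on the limit follow from Jensen's inequality and from $\Lambda\ge\lambda$.

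The limit equals $e^{-\lambda t}$ exactly when $\zeta$ lies in every slab almost surely. The slabs of a basis $J$ intersect in a parallelotope, whose vertices belong to the support of $\zeta$. So equality forces each of these parallelotopes to coincide with the intersection of all slabs. A wall with $g_G\ne0$ belongs to some basis, so its slab is one of the $d$ slabs defining this common parallelotope. A wall with $g_G=0$ must have slab $U$.

Conversely, if there are only $d$ slabs other than $U$, every basis uses all of them, and (10) places $\zeta$ in each. □

## 4 Application to the Choice of the Penalty Parameter

Suppose that all rows are random, with $B=I$ and $h_0=0$. The cells are then the vertices of $D$, and the walls are its edges $G=[p^-,p^+]$. Since $\Psi$ is affine and $Y$ is a cone, $\bar z=0$. By (8),

$$
R_G(\vartheta)=\langle\eta_G,p^-+\vartheta\eta_G\rangle,\qquad \lambda=\sum_G\omega_G\|\eta_G\|^2 .
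$$

The calculation behind (6) shows that $\lambda$ is the Laplacian of the expected recourse cost with respect to a shift of $h$. In other words, it is the sum of the sensitivities of each expected price to its own right-hand side. For given $D$, $\rho$ and $d$, the number $\lambda^+$ is bounded independently of $T$ and $c$.

### 4.1 Stalling of the Stabilized Prices

Since $\boldsymbol\pi^\beta$ is constant below the threshold, it is tempting to stop when a small change of $\beta$ leaves the prices unchanged. We say that the prices *stall* at $\beta$ if they are constant in a neighborhood of $\beta$. The proof of the next result starts from a change of variables on translated normal cones, as in [6].

**Theorem 4.1 (True and false stalls)** *Assume (A1)–(A2) with $B=I$, $h_0=0$ and a Gaussian density $\rho$, and let $c$ be regular. The probability that the prices stall at $\beta=t/S$ tends to $e^{-\lambda t}$. The probability that they stall there at a non-optimal value is*

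$$
e^{-\lambda t}-\mathbb E\,e^{-t\Lambda(\zeta_S)}+o(1).
$$

*Proof* Almost surely, the projection onto $\mathcal D_S$ agrees near $\mathbf h/\beta$ with the projection onto the affine hull of one face. If this face has positive dimension, the component of $\mathbf h$ parallel to it is almost surely nonzero, and the prices do not stall. So, up to null sets, a stall occurs exactly when

$$
\mathbf h\in\beta\mathbf p+N_{\mathcal D_S}(\mathbf p)\quad\text{for some vertex }\mathbf p\text{ of }\mathcal D_S .
$$

These translated normal cones are disjoint. The untranslated cones partition the space, up to null sets, according to the value of $\hat{\boldsymbol\pi}$. Therefore

$$
\mathbb P(\text{stall at }\beta)=\mathbb E\prod_{s=1}^S\frac{\rho(h^s+\beta\hat\pi^s)}{\rho(h^s)}. \tag{19}
$$

The logarithm of the product is $\frac tS\sum_s\langle\nabla\log\rho(h^s),\hat\pi^s\rangle+O(1/S)$.

By the proof of Theorem 3.1, the solutions of (2) tend to $\bar x$ in probability. With probability tending to one, $\hat\pi^s$ is thus the vertex exposed by $h^s-T\bar x$ for all scenarios outside any fixed neighborhood of the walls. Apply the law of large numbers, and then shrink the neighborhood. The logarithm converges in probability to

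$$
t\sum_p\int_{C_{\{p\}}(\bar x)}\langle\nabla\rho,p\rangle=-t\sum_G\|\eta_G\|\int_{C_G(\bar x)}\rho=-t\lambda,
$$

where $p$ runs over the vertices of $D$ and we used the divergence theorem.

By Jensen's inequality, the second moment of the product is at most a constant times $\mathbb E\exp(C\|\nabla\log\rho(h)\|)<\infty$. We may therefore pass to the limit in (19). Exact recovery almost surely implies a stall, since $\hat{\boldsymbol\pi}$ is a vertex. The second assertion now follows from Theorem 3.1. □

Thus false stalls have positive limiting probability, in the Cesàro sense, unless the slab condition of Theorem 3.2 holds.

### 4.2 Three Illustrative Examples

We use symmetric simple recourse: $D=[-1,1]^m$, so that $\mathbb Q(v)=\|v\|_1$.

*Example 4.1 (Nonunique multipliers)* Let $n=1$, $T=(3,1)^\top$ and $h=(3+\xi,1)^\top$, with $\xi$ standard normal and $|c|<1$. Then $\bar x=1$, $d=0$ and $\bar z=-c$. With probability tending to one, the dual solution set has dimension $S-1$, since optimality prescribes only the mean price of the second row.

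There is one wall, with $\omega_G=\rho(0)/2$ and $I_G=[-2-6c,\,2-6c]$. Hence $S\beta_S$ converges in distribution to an exponential variable of rate $\rho(0)\max\{2,1+3|c|\}$.

In the remaining examples $h$ is Gaussian, with identity covariance and mean $T\mathbf 1$. Denote the rows of $T$ by $T_i$. The walls parallel to the $i$-th axis have $g_G=2T_i$, $R_G(\vartheta)=4\vartheta-2$ and $I_G=[-2,2]$. Let $\omega_i$ be their total weight.

*Example 4.2 (Averaging can be necessary)* Let $n=1$ and $T=(1,2)^\top$. Take $c$ irrational and small enough that $\bar x>0$. Then $\Gamma=2\mathbb Z$ and $c$ is regular. Let $\vartheta_S$ be the fractional part of $S(c-1)/2$.

A basis from the first row gives $\zeta_S=2\vartheta_S-1$. A basis from the second gives $|\zeta_S|\le1/2$, and so $\Lambda(\zeta_S)=\lambda$. Consequently

$$
\mathbb P(S\beta_S\ge t)=e^{-\lambda t}\,\frac{4\omega_2+\omega_1\exp\big(-t\omega_2(4|2\vartheta_S-1|-2)_+\big)}{\omega_1+4\omega_2}+o(1).
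$$

The sequence $\vartheta_S$ is dense in $[0,1]$, so this probability has no limit.

*Example 4.3 (The square root is sharp)* For the cube with $B=I$, we have $\lambda=4\sum_G\omega_G$ and $\int_0^1R_G^2=4/3$. For every $T$, Theorem 3.2 therefore reads

$$
\mathbb E\Lambda(\zeta)\le\lambda\Big(1+\sqrt{(d+1)/12}\Big).
$$

Now take $n=d$ and $c=0$. Let $T$ consist of the first $m>d$ terms of a fixed realization of independent standard Gaussian rows. Almost surely $\bar x=\mathbf 1$, $\Gamma=\mathbb R^d$ and $c$ is regular. With $X$ standard normal and $\kappa:=\mathbb E|X|$,

$$
\lambda=\kappa m,\qquad \frac{\Lambda(u)}\lambda=1+\frac1{2m}\sum_{i=1}^m\big(|\langle T_i,u\rangle|-1\big)_+ .
$$

Moreover, $\zeta=T_J^{-1}V$, where $T_J$ contains the rows selected by the basis and $V$ is independent and uniform on $[-1,1]^d$.

Let $m\to\infty$. By the law of large numbers, $\Lambda(u)/\lambda$ converges locally uniformly to $1+\frac12\mathbb E(\|u\||X|-1)_+$. Also, the law of $T_J$, with rows in random order, converges to the standard Gaussian matrix law weighted by the squared determinant.

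This law is invariant under left rotations. Hence, in the limit, $\|\zeta\|$ is distributed as $\|V\|$ divided by the distance of one row from the span of the others. Without the weight, this distance has the $\chi_1$ distribution and is independent of the other rows. The weight turns it into $\chi_3$.

Finally, $\|V\|^2/d\to1/3$ as $d\to\infty$, so $\Lambda(\zeta)/(\lambda\sqrt d)$ converges in distribution to $\kappa/(\sqrt{12}\,\chi_3)$. Letting $S$, $m$ and $d$ tend to infinity in this order, we obtain

$$
\frac{\kappa^2}{\sqrt{12}}\;m\sqrt d\;S\beta_S\ \Longrightarrow\ \chi_3\,\mathsf E,
$$

where $\mathsf E$ is an independent standard exponential variable. The order $\sqrt d$ in Theorem 3.2 thus cannot be improved.

In the same iterated limit, at $\beta=1/(\lambda S)$ the probability of a stall is $1/e$, while the probability that the prices are optimal tends to zero.

## Conclusions

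Under (A1)–(A2), and for almost every first-stage cost for which the problem is solvable, exact recovery of the minimal-norm multiplier requires a penalty parameter of order $1/S$. The probability of recovery is given asymptotically by an explicit mixture of exponentials, also when the dual solution set has large dimension. For nondegenerate Gaussian data, the gap between this mixture and $e^{-\lambda t}$ is the asymptotic probability that the prices stall at a non-optimal value. Stalling should therefore be confirmed by an optimality test, such as the duality gap.

These results concern the entire vector of scenario prices. They do not say that an accurate mean price requires so small a parameter. Random second-stage costs, incomplete recourse and non-regular first-stage costs are not covered.
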